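# Where the Finite Models Converge – Path Queries in Joinless Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gogacz and Marcinkowski proved that the finite models of a joinless theory converge to its chase, as far as conjunctive queries can tell. Recursive queries can tell the difference. We determine which unions of conjunctive nested two-way regular path queries hold in all the finite models. For joinless rules extended with arbitrary unary body atoms, the problem is ExpTime-complete, and PTime-complete in data complexity. The proof shows that finiteness contributes a single principle of inference: certain transitive relations have maximal elements. Decidability extends to Sticky Datalog$^\exists$ if paths use only predicates without immortal positions. For nested queries, it fails as soon as one immortal position is allowed.

## 1 Introduction

Suppose that we see a part $D$ of a database, and know that the whole satisfies a set $\mathcal T$ of tuple generating dependencies, or Datalog$^\exists$ rules. A query $Q$ is *entailed*, written $D,\mathcal T\models Q$, if it holds in all models of $D$ and $\mathcal T$. It is *finitely entailed*, written $D,\mathcal T\models_{\rm fin}Q$, if it holds in all finite models.

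Databases are finite, so the second notion is the one we want. The first is the one described by the chase. A theory is *finitely controllable* (FC) if the two agree for all databases and all unions of conjunctive queries (UCQs).

Three logics appear in this paper.

**Joinless Logic** [GM13] consists of rules in whose bodies no variable occurs twice. It includes inclusion dependencies. It can also create a new element for every tuple of a Cartesian product, so its chase is in general far from tree-like.

**Joinless Logic with filters** exempts unary atoms from this restriction: no variable may occur twice in the *non-unary* atoms of a body, taken together. It also captures the description logic $\mathcal{ELHI}$ with concept products.

**Sticky Datalog$^\exists$** [CGP10] is defined as in [GM13]. Some positions of predicates are declared *immortal*. A body variable that is repeated, or stands in an immortal position, must stand in an immortal position of the head.

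By **path queries** we mean unions of conjunctive nested two-way regular path queries, with relational atoms of any arity also allowed. For them, finite and unrestricted entailment differ. Take $D=\{Set(c),Empty(c)\}$, the rule
$$Set(x)\wedge Set(y)\Rightarrow\exists z\;Add(z,x,y),$$
and three rules deriving $Set(z)$, $Rest(z,x)$ and $Top(z,y)$ from $Add(z,x,y)$. Think of $z$ as $x\cup\{y\}$. The query
$$\exists x\;\; x\xrightarrow{Rest^*\,Top}x$$
says that some set belongs to itself. It is false in the chase. If we bound the length of the path, it is false in some finite model, by [GM13].

Nevertheless, the query holds in every finite model. Choose a set $x$ that is maximal, in the sense that $x$ reaches by $Rest^*$ every set that reaches $x$. Add $x$ to $x$, obtaining $z$. Then $z$ reaches $x$, so $x$ reaches $z$, and $Top(z,x)$ closes the cycle.

In contrast, "some set is its own *oldest* member" fails in a five-element model. There, each nonempty set records whether it was obtained directly from $c$, and carries the bit opposite to that of its oldest member. We want to tell such cases apart in general.

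**Previous works.** FC was proved for inclusion dependencies in [R06], for guarded rules in [BGO10], and for joinless and sticky rules in [GM13].

Over unrestricted models, conjunctive path queries under linear and guarded rules are studied in [BBM+26]. For sticky rules, [OR24] proves decidability for a single regular path, and undecidability for a mild extension of such queries.

Over finite models, decidability is known for description logics with tree-like models. Examples are conjunctive queries with transitive closure [GGG+20], and unions of one-way conjunctive regular path queries over $\mathcal{ALC}$ [GGIM22]. We know of no earlier result on finite entailment of cyclic path queries under rules that create elements from Cartesian products.

**Our contribution.** The main result is:

**Theorem 1.** *Finite entailment of path queries in Joinless Logic with filters is ExpTime-complete. Its data complexity is PTime-complete.*

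Its consequence for sticky rules is:

**Theorem 2.** *Finite entailment of path queries is decidable for theories $\mathcal T_1\cup\mathcal T_2$ such that $\mathcal T_1$ is joinless with filters, $\mathcal T_2$ is sticky, and no head predicate of $\mathcal T_2$ occurs in $\mathcal T_1$ or in a path expression of the query. In particular, it is decidable for sticky theories if path expressions mention only predicates without immortal positions.*

For our query language, the last restriction is needed:

**Theorem 3.** *There are a database and a sticky theory, with at most one immortal position in each predicate, for which finite entailment of path queries with nested tests is undecidable.*

Behind Theorem 1 is a completeness theorem (Theorem 6). It says that the argument used in the example is the only one ever needed. A query holds in all finite models exactly when it has a proof that applies the rules and picks maximal elements, which we call *hubs*. The finite controllability of Joinless Logic turns out to be a case in which no hubs are needed.

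Some ingredients are borrowed. The idea of running the chase first and then taking quotients comes from [GM13]. The treatment of two-way paths adapts the saturation method for pushdown systems [BEM97]. Hubs resemble the cycle reversal of [CKV90], although we have no functional dependencies. The word "inevitable" comes from Ash's theorem on labelled graphs and finite groups [A91].

**Open problem: paths without nesting.** We do not settle finite entailment under *arbitrary* sticky theories for path queries *without* nested tests. Theorem 3 needs nesting, and Theorem 2 needs its restriction on predicates.

**Outline of the paper.** Section 2 fixes the notation. Section 3 derives Theorem 2 from Theorem 1, and proves Theorem 3. Section 4 reduces Theorem 1 to two statements, which are proved in Sections 5–6 and 7–9 respectively.

## 2 Preliminaries

A *rule* has the form $\phi(\bar x)\Rightarrow\exists\bar z\,H(\bar y,\bar z)$. Here $\phi$ is a possibly empty conjunction of atoms, $H$ is an atom, and $\bar y\subseteq\bar x$. Rules contain no constants and no equality. A *theory* is a finite set of rules. A *database* is a nonempty finite set of facts, and its models are the structures into which it maps homomorphically.

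A *path expression* is a nondeterministic finite automaton whose transitions carry steps of four kinds:

- $E$ follows a binary predicate $E$ forwards.
- $E^-$ follows it backwards.
- $U?$ stays in place and tests a unary predicate $U$.
- $\langle L\rangle$ stays in place and tests that some $L$-path starts here, for a previously defined expression $L$. This is a *nested test*.

A *path query* is a disjunction of existentially closed conjunctions of relational atoms and path atoms $x\xrightarrow{L}y$. Constants can be simulated by unary predicates in $D$. Path queries are preserved by homomorphisms.

We use the following known results.

- **(K1)** For a sticky $\mathcal T$ and a UCQ $\Psi$, one can compute a UCQ $\Phi$ such that, for all databases $D$, we have $D,\mathcal T\models\Psi$ iff $D\models\Phi$ [CGP10].
- **(K2)** Sticky theories are FC [GM13].
- **(K3)** A set of finite ranked trees is definable in monadic second-order logic (MSO) iff it is recognized by a deterministic bottom-up automaton [TW68].

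The first two are used only in Section 3.

## 3 From Joinless Logic to sticky rules, and where one has to stop

*Proof of Theorem 2.* Call a predicate *low* if it is not a head predicate of $\mathcal T_2$. Call a path expression *trivial* if it has a path in the one-element structure with no facts. A trivial expression holds of every pair $(a,a)$ in every structure. So we may close the set of disjuncts of $Q$ under deleting an atom with a trivial expression and identifying its ends. If a disjunct becomes empty, $Q$ is valid and we are done.

Replace each path atom $x\xrightarrow Ly$ by $P_L(x,y)$, for a new low predicate $P_L$. This gives a UCQ $\Psi$. Let $\Phi$ be its rewriting under $\mathcal T_2$, from (K1), and let $Q'$ be $\Phi$ with the path atoms put back. For a structure $M$, let $M^+$ be its expansion by the intended relations $P_L$. By Theorem 1, it suffices to show
$$D,\mathcal T_1\cup\mathcal T_2\models_{\rm fin}Q\iff D,\mathcal T_1\models_{\rm fin}Q'.$$

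Assume the right side, and let $N$ be a finite model of $D$ and $\mathcal T_1\cup\mathcal T_2$. Then $N^+$ satisfies $\Phi$ and $\mathcal T_2$, hence also $\Psi$. So $N\models Q$.

Conversely, let $M$ be a finite model of $D,\mathcal T_1$ in which $Q'$ fails. By (K1) and (K2), there is a finite model $N$ of $M^+,\mathcal T_2$ in which $\Psi$ fails. After duplicating elements, we may assume $M^+\subseteq N$. Delete from $N$ all low facts that are not in $M^+$. Then $\mathcal T_2$ still holds, because its heads are not low, and $\mathcal T_1$ holds, because it mentions only low predicates.

Every path atom now true in $N$ is either true in $M$, or has a trivial expression and equal ends. So $N\models Q$ would imply $N\models\Psi$. Thus $N$ is a finite countermodel.

For the last sentence of the theorem, let $\mathcal T_1$ consist of the rules whose head has no immortal position. By stickiness, their bodies have neither repeated variables nor immortal positions. Let $\mathcal T_2$ consist of the other rules. $\square$

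*Proof of Theorem 3.* Take $D=\{Zero(c),Num(c)\}$ and the rules
$$Num(x)\Rightarrow\exists y\,S(x,y),\qquad S(x,y)\Rightarrow Num(y),$$
$$Num(x_1)\wedge Num(x_2)\Rightarrow\exists z\,P(z,x_1,x_2),\qquad P(z,x_1,x_2)\Rightarrow C_i(z,x_i)\quad(i=1,2),$$
$$P(z,x_1,x_2)\wedge P(z',y_1,y_2)\wedge S(u,v)\Rightarrow\exists w\,W(w,z,z',x_1,x_2,y_1,y_2,u,v).$$
Two more rules derive $From(w,z)$ and $To(w,z')$ from this $W$-atom. For any two distinct variables $\alpha,\beta$ among its last six, add a rule whose body is the $W$-atom with $\beta$ replaced by $\alpha$, and whose head is $Eq_{\alpha\beta}(w,\alpha)$. The theory is sticky, with only the second positions of the predicates $Eq_{\alpha\beta}$ immortal.

Incrementing the first counter is expressed by
$$From^-\,\langle Eq_{x_1u}\rangle\,\langle Eq_{y_1v}\rangle\,\langle Eq_{x_2y_2}\rangle\,To.$$
Decrementing it is expressed by the reverse path, and testing it for zero by $\langle C_1\,Zero?\rangle$. The second counter is symmetric. So a deterministic two-counter machine gives a path expression that tests both counters for zero and then follows the program to its accepting state. Let $Q$ say that such a path exists.

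If the machine accepts, $Q$ holds in every model. Suppose it halts and rejects, with all counter values below $n$. Interpret $Num$ as $\{0,\dots,n\}$, $Zero$ as $\{0\}$, and $S$ as successor together with $(n,n)$. Add one fresh witness for each application of the rules creating $P$ and $W$, and interpret the other predicates minimally. In this finite model the path can only follow the actual computation, so $Q$ fails.

Accepting and rejecting machines are recursively inseparable, which proves the theorem. $\square$

## 4 Hubs, and the plan of the proof

A joinless rule can be applied to any atoms with the right predicates. It is therefore an operation on atoms, and a model is an algebra. We first set up this language.

Let $\Sigma$ be a finite many-sorted signature in which every sort has a ground term. Let $r\ge1$ bound the arities of its operations, and let $\mathbb F$ be the algebra of ground terms.

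A *letter* is a pair $(f,i)$, where $i$ is an argument place of the operation $f$. In a $\Sigma$-algebra there is an edge with letter $(f,i)$ from $f(b_1,\dots,b_k)$ down to $b_i$. A *word* is a sequence of letters with matching sorts. It leads from a *top* sort to a *bottom* sort, and each sort has its own empty word.

A *labelling* maps words onto a finite set of *labels*. The label of a word must determine its top and bottom sorts. The labels $s,s'$ of two consecutive words must determine the label $ss'$ of their concatenation. We write $a\xrightarrow sb$ if some sequence of edges from $a$ down to $b$ has label $s$. Operations are total and sorts are nonempty, so:

$(*)$ *For every label $s$ and every $b$ of its bottom sort, there is $a$ with $a\xrightarrow sb$.*

A *pattern* is a nonempty finite set of constraints $u\xrightarrow sv$ between sorted variables. It is *inevitable* if it has a solution in every finite $\Sigma$-algebra.

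Let $e$ be an idempotent label, that is, $ee=e$. An element $a$ of its sort is an *$e$-hub* if $b\xrightarrow ea$ always implies $a\xrightarrow eb$.

**Lemma 4.** *In a finite algebra, for each idempotent $e$ and each $b$ of its sort, there is an $e$-hub $a$ with $a\xrightarrow eb$.*

*Proof.* The relation $\xrightarrow e$ is transitive. The sets $Up(x)=\{y:y\xrightarrow ex\}$ are nonempty by $(*)$. Choose $a_0\in Up(b)$ with $Up(a_0)$ as small as possible. Then $Up(y)=Up(a_0)$ for every $y\in Up(a_0)$. Take any $a\in Up(a_0)$. If $y\xrightarrow ea$, then $y\in Up(a_0)$, and so $a\in Up(y)$. $\square$

**Definition 5.** A *construction* is a finite list of lines. Each line introduces a sorted variable $w$, with some *facts*, in one of four ways:

1. $w$ is arbitrary. This gives no facts.
2. $w=f(w_1,\dots,w_k)$, for earlier variables $w_i$. This gives the facts $w\xrightarrow{s_i}w_i$, where $s_i$ is the label of $(f,i)$.
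3. $w$ is placed above an earlier variable $w'$. This gives one fact $w\xrightarrow sw'$.
4. $w$ is declared an $e$-hub above an earlier variable $w'$. This gives the fact $w\xrightarrow ew'$.

The *derivable* facts are obtained from these, and from the facts $w\to w$ labelled by empty words, by two rules:

- From $x\xrightarrow sy$ and $y\xrightarrow{s'}z$, derive $x\xrightarrow{ss'}z$.
- From $y\xrightarrow ew$, where $w$ was declared an $e$-hub, derive $w\xrightarrow ey$.

A *certificate* for a pattern is a construction, with a map from the variables of the pattern to its variables, under which all the constraints are derivable.

**Theorem 6 (Certificate Theorem).** *For a pattern with $m$ constraints, the following are equivalent:*

1. *It is inevitable.*
2. *It has a certificate.*
3. *It has a certificate with at most $24mr$ lines.*

*The same holds with "solvable in $\mathbb F$" in place of "inevitable", and with certificates that declare no hubs.*

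**Lemma 7 (Reduction Lemma).** *Let $\mathcal T$ be joinless with filters and let $Q$ be a path query. From $D,\mathcal T,Q$ one can compute a signature, a labelling with its multiplication table, and a finite set of patterns, such that:*

- *$D,\mathcal T\models_{\rm fin}Q$ iff one of the patterns is inevitable;*
- *$D,\mathcal T\models Q$ iff one of the patterns is solvable in $\mathbb F$.*

*The computation takes exponential time, and $m$ and $r$ are polynomially bounded. For fixed $\mathcal T$ and $Q$ it takes polynomial time, and $m$ and $r$ are bounded by a constant.*

**Proof of Theorem 1, assuming these two statements.** Compute the patterns, and try all candidate certificates with at most $24mr$ lines. There are polynomially many lines and exponentially many choices for each, so there are exponentially many candidates. The derivable facts of a candidate can be computed in time polynomial in its size and the number of labels. This gives ExpTime.

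For fixed $\mathcal T$ and $Q$, there are constantly many lines and polynomially many choices for each. This gives PTime.

For the lower bounds, the normal-form axioms of $\mathcal{ELI}$ are joinless with filters, once an auxiliary binary predicate is introduced for each existential restriction. Subsumption in $\mathcal{ELI}$ is ExpTime-hard [BBL08], and this logic has the finite model property. A subsumption $A\sqsubseteq B$ is tested by $D=\{A(c),Start(c)\}$ and the query $\exists x\,(Start(x)\wedge B(x))$. Finally, a fixed set of rules of the forms $E(x,y)\wedge U(y)\Rightarrow V(x)$ and $U(x)\wedge V(x)\Rightarrow W(x)$ evaluates monotone circuits, which is PTime-hard. $\square$

The same search, without hubs, decides unrestricted entailment. So in this logic one can also decide in ExpTime whether finite and unrestricted entailment agree on a given triple $D,\mathcal T,Q$.

## 5 Turning a theory into a signature

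### 5.1 Routine preparations

The unary predicates of the input, and the predicates $U_q$ below, are called *filters*. All other predicates, including the other new ones, are called *main*. We make five changes.

1. As in [GM13], replace $D$ by a rule $\Rightarrow\exists\bar x\,Init(\bar x)$, with one variable for each constant, and by rules deriving each fact of $D$ from $Init(\bar x)$.
2. Replace each existential rule $\phi\Rightarrow\exists\bar z\,H$ of $\mathcal T$ by $\phi\Rightarrow\exists\bar z\,B(\bar y,\bar z)$ and $B(\bar y,\bar z)\Rightarrow H$. Here $B$ is new, and $\bar y,\bar z$ list the variables of $H$ without repetition.
3. Add a main predicate $Dom$, and the rules $R(\bar x)\Rightarrow Dom(x_i)$ for all main $R$ and all $i$.
4. Remove nested tests from the inside out. For each state $q$ of a tested automaton, add a filter $U_q$ meaning "an accepting path starts here in state $q$". A final state gives the rule $Dom(x)\Rightarrow U_q(x)$. A transition from $q$ to $q'$ along $E$ gives $E(x,y)\wedge U_{q'}(y)\Rightarrow U_q(x)$, and the other transitions are similar. Replace the nested test by tests $U_q?$ for the initial states $q$.
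5. If a body variable $x$ occurs in no main body atom, add $Dom(x)$ to that body.

A countermodel for the old problem expands to one for the new problem. Interpret $Init$ by one image of the constants, $B$ by the tuples satisfying $H$, $Dom$ by everything, and $U_q$ as intended. Conversely, in a new countermodel the elements of $Dom$ form an old countermodel, since $U_q$ holds at least where it is intended to. So both kinds of entailment are preserved.

From now on $\mathcal T$ and $Q$ denote the new theory and query, and there is no database. *Each body variable now occurs exactly once in the main atoms of its body.* The positions of existential variables in $Init$ and in the predicates $B$ are called *birth positions*.

### 5.2 Atoms as elements of an algebra

A *profile* is a set of filters. A *sort* is a main predicate with a profile for each position.

An *operation* $f$ is a rule with a main head, together with a profile for each body variable. These profiles must contain the filters that the body requires. The argument sorts of $f$ are given by the main body atoms. Its result sort is given by the head, once we know a profile $\theta(f,z)$ for each existential variable $z$.

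For a given $\theta$, keep only the sorts that have ground terms, and the operations on those sorts. This is the signature $\Sigma_\theta$.

For a letter $(f,i)$, define a partial map $\lambda_{f,i}$ from head positions to positions of the $i$-th main body atom. It sends a position to the one holding the same variable, if there is one. Each non-birth position belongs to the domain of exactly one of these maps, and the maps preserve profiles.

Call $\theta$ *sound* if the following holds for every operation $f$ and every model $N$ of $\mathcal T$. Whenever a valuation satisfies the body and the head of the rule of $f$, and gives the body variables at least their profiles, it gives each $z$ at least the profile $\theta(f,z)$.

If $\theta$ is sound, each model $N$ gives a $\Sigma_\theta$-algebra $A(N)$. Its elements of a given sort are the facts of $N$ with that predicate whose entries have at least the listed profiles. An operation applies its rule, with some fixed choice of witnesses. It is total because no variable is repeated in the main body atoms. If $N$ is finite, so is $A(N)$.

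In the other direction we define a structure $C_\theta$, our version of the chase. Its elements are the pairs $(t,\ell)$, where $t$ is a term and $\ell$ is a birth position of its sort. The filters true of $(t,\ell)$ are those in the profile of $\ell$. Any position $\ell$ of any term $t$ can be followed down, by the maps $\lambda$, to a unique element $val(t,\ell)$. Each term $t$ with a $k$-ary predicate $R$ contributes the fact $R(val(t,1),\dots,val(t,k))$.

**Lemma 8.** *One can compute a sound $\theta$ with $C_\theta\models\mathcal T$. Every quotient of $C_\theta$ that identifies only elements with equal profiles is also a model of $\mathcal T$.*

*Proof.* Rules with main heads hold in $C_\theta$ for every $\theta$: apply the appropriate operation to terms producing the body atoms.

Start with all $\theta(f,z)$ empty, which is sound. Suppose that a rule $\phi\Rightarrow U(x)$ with a filter head fails in $C_\theta$, with $x$ mapped to $(t_0,\ell_0)$. Let $f$ be the top operation of $t_0$, and let $z$ be its variable at position $\ell_0$. We claim that adding $U$ to $\theta(f,z)$ preserves soundness.

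The main atoms of $\phi$ are produced by terms. In one of these terms, the position of $x$ leads down to an occurrence of $t_0$. Take a model $N$ and a valuation as in the definition of soundness for $f$. Its head atom $b$ belongs to $A(N)$ and has the sort of $t_0$. Evaluate the terms in $A(N)$, putting $b$ in place of that occurrence of $t_0$. This gives a match of $\phi$ in $N$ that sends $x$ to the value of $z$. So that value satisfies $U$, proving the claim.

Repeat as long as some rule fails. The process ends because $\theta$ only grows. Finding a failure is a reachability problem on pairs consisting of a sort and a position.

The statement about quotients follows as in [GM13]. Lift each main atom of a body match separately. The lifts form one valuation, since no variable is shared, and the filters hold because profiles are respected. Apply the rule in $C_\theta$ and project back. $\square$

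Fix this $\theta$, and write $\Sigma$ and $C$ for $\Sigma_\theta$ and $C_\theta$.

## 6 Valleys and jumps. Proof of the Reduction Lemma

Regard the automata in $Q$ as one automaton. A *control* is a pair $c=(\ell,q)$ of a position and a state. In a $\Sigma$-algebra, a *run* passes between pairs $(a,c)$ by the following moves.

- A *stay* keeps $a$ and simulates a transition. A test $U?$ is allowed if $U$ is in the profile of the current position. If the sort of $a$ has predicate $E$, then a step $E$ goes from position 1 to position 2, and a step $E^-$ goes from 2 to 1.
- A *down move*, along an edge from $a$ to $b$ with letter $\gamma$, goes from $(a,(\ell,q))$ to $(b,(\lambda_\gamma(\ell),q))$.
- An *up move* is the reverse of a down move.

A run in $A(N)$ gives a path in $N$ between the corresponding entries of atoms. A path in $C$ gives a run in $\mathbb F$, because every position of a term is connected by down moves to the birth of its value.

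Define the *loops* of the sorts as the least family of reflexive and transitive relations on controls that contains the stays and has the following closure property. An up move along $(f,i)$, followed by a loop and a down move along the same $(f,i)$, is a loop.

If the down move is instead along $(f,j)$ with $j\ne i$, we call the combination a *jump*. It leads from a control at the $i$-th argument sort to a control at the $j$-th.

In every algebra, a loop can be performed at every element of its sort. A jump can be performed between *any* two elements of its two sorts, by using them as arguments of $f$.

The *label* of a word consists of its two end sorts and three further items:

- the composition $\lambda$ of its maps $\lambda_\gamma$;
- the relation $\downarrow$ on controls given by "loop, then move down" for each letter, from top to bottom;
- the relation $\uparrow$ given by "move up, then loop" for each letter, from bottom to top.

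This is a labelling. For labels $s,s'$ with the same bottom sort, let $Val(s,s')$ be the relation "$\downarrow_s$, then a loop at that sort, then $\uparrow_{s'}$". A *valley* from $(a,c)$ to $(a',c')$ consists of an element $b$ and labels $s,s'$ with
$$a\xrightarrow sb,\qquad a'\xrightarrow{s'}b,\qquad(c,c')\in Val(s,s').$$

Finally, *long jumps* form the least relation on pairs (sort, control) that contains the jumps and is closed under "long jump, then some $Val(s,s')$, then long jump", with matching sorts.

**Lemma 9.** *In every algebra, a valley gives a run, and a long jump gives a run between any elements of its two sorts. In $\mathbb F$, every run can be replaced either by one valley, or by a valley, a long jump and another valley.*

*Proof.* The claim about valleys is immediate. Each valley inside a long jump can be realized somewhere in the algebra, by $(*)$. The jumps then connect these realizations to one another and to the given ends.

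Now take a run in $\mathbb F$, and treat its stays as loops. Suppose an up move along $(f,i)$ is followed by loops and then by a down move. A term has a unique decomposition, so the down move is along some $(f,j)$, and it returns to the same term if $j=i$. Replace this part by a loop or a jump.

When no such part remains, the pieces between jumps are valleys. Everything from the first jump to the last is one long jump. $\square$

**The patterns.** Take a disjunct of $Q$, and make the following choices in all possible ways.

- For each variable $x$, choose a sort with a birth position $\ell_x$ whose profile contains the filters required of $x$. Make $x$ a pattern variable of this sort.
- For each main atom $\alpha=R(x_1,\dots,x_k)$, introduce a variable $\alpha$ of a sort with predicate $R$. Add constraints $\alpha\xrightarrow{s_i}x_i$, with labels satisfying $\lambda_{s_i}(i)=\ell_{x_i}$.
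- For each path atom from $x$ to $y$, choose an initial state $q$ and a final state $q'$. Choose one of the two forms in Lemma 9, with suitable labels, leading from $(x,(\ell_x,q))$ to $(y,(\ell_y,q'))$. Write it down as two or four constraints, using fresh variables.

Also give each variable the constraint from itself to itself labelled by the empty word.

**Lemma 10.**

1. *If $N\models\mathcal T$ and some pattern is solvable in $A(N)$, then $N\models Q$.*
2. *If $C\models Q$, then some pattern is solvable in $\mathbb F$.*
3. *For every finite algebra $A$ there is a finite model $M$ of $\mathcal T$ such that, if $M\models Q$, then some pattern is solvable in $A$.*

*Proof.* For (1), send each variable $x$ to the entry at position $\ell_x$ of its atom, and use the first half of Lemma 9. For (2), use its second half.

For (3), the *colour* of an element $(t,\ell)$ of $C$ consists of $\ell$, the sort of $t$, and the value of $t$ in $A$. The *record* of an element is the set of triples $(\chi,q,q')$ such that some path in $C$ starts in state $q$ at an element of colour $\chi$, and ends in state $q'$ at this element. Identify elements with equal colours and equal records. The quotient $M$ is finite, and it is a model by Lemma 8.

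Suppose that a path in $M$ starts in state $q$ at a class of colour $\chi$, and ends in state $q'$. Then the record of its last class contains $(\chi,q,q')$. This follows by induction on the length, since each step in $M$ is the image of a step in $C$.

Now take a match of a disjunct in $M$. It assigns a colour to each variable. Each atom, taken separately, is satisfied in $C$ by elements with these colours. For relational atoms this is the definition of a quotient, and for path atoms we have just proved it. Apply Lemma 9 to each path, and evaluate all the resulting terms in $A$. Different representatives of one variable get the same value, so we obtain a solution of a pattern. $\square$

*Proof of the Reduction Lemma.* If some pattern is inevitable, then $Q$ is finitely entailed, by Lemma 10(1). Otherwise, choose for each pattern a finite algebra in which it has no solution. No pattern has a solution in the product of these algebras, so Lemma 10(3) gives a finite countermodel. The statement about unrestricted entailment follows from parts (1) and (2), since $\mathbb F$ maps homomorphically into every algebra.

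There are polynomially many filters and controls. Hence there are at most exponentially many sorts, operations, labels, and rounds in Lemma 8. A pattern has $O(|Q|)$ constraints, and $r$ is bounded by the length of a rule body. This gives the exponential bound.

Now fix $\mathcal T$ and $Q$, and discard the facts of $D$ over irrelevant predicates. In each round of Lemma 8, only one sort with predicate $Init$ has a ground term, and we generate only that one. So there are polynomially many operations and polynomially many rounds. The other sorts have bounded number and bounded arity, so there are boundedly many labels between them. The $Init$ sort can occur in a word only as its bottom sort. Thus the total number of labels is polynomial in $|D|$, and so is the number of patterns. $\square$

## 7 On nodes that have names

We turn to the Certificate Theorem, for an arbitrary signature and labelling.

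One direction is easy. By $(*)$ and Lemma 4, the lines of a construction can be carried out in any finite algebra, and all derivable facts are then true. Without hubs, they can be carried out in $\mathbb F$. It remains to find short certificates.

View terms as ordered trees. The words "above" and "below" allow equality unless we say "strictly". We write $x\wedge y$ for the lowest common ancestor of two nodes, $t|x$ for the subtree at $x$, and $lab(x,y)$ for the label of the word from $x$ down to $y$. Each relation $lab(x,y)=s$ is MSO-definable.

Fix a nonprincipal ultrafilter on $\mathbb N$, and let "almost all" refer to it. A *limit tree* is a sequence $t=(t_k)$ of terms. A *node* of $t$ is a sequence of nodes of the $t_k$, and two nodes are identified if they agree for almost all $k$. An MSO formula holds of some nodes if it holds for almost all $k$. So labels, subtrees and common ancestors make sense in limit trees. The *type* $tp(t)$ is the set of MSO sentences true in $t$.

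**Lemma 11.** *If a pattern is inevitable, there are types $\tau_u$ for its variables with the following property. For each constraint $u\xrightarrow sv$, there is a limit tree $t$ with a node $p$ such that*
$$tp(t)=\tau_u,\qquad tp(t|p)=\tau_v,\qquad lab(root,p)=s.$$

*Proof.* Enumerate the MSO sentences. By (K3), there is a finite algebra $A_k$ in which every element is the value of a term, and terms with equal values agree on the first $k$ sentences. Let $a_k$ be a solution of the pattern in $A_k$. Let $\tau_u$ be the type of any sequence of terms with values $a_k(u)$. It does not depend on the choice of terms.

For a constraint $u\xrightarrow sv$, take edges witnessing it in $A_k$. Choose terms for $a_k(v)$ and for all the side arguments of these edges, and assemble them. This gives a term $t_k$ of value $a_k(u)$, with a node $p_k$ at label $s$ whose subtree has value $a_k(v)$. $\square$

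A *name* is an MSO formula that selects exactly one node in every term. A node of a limit tree is *named* if some name selects it.

**Lemma 12.**

1. *If an MSO formula with named parameters is satisfied by some node, it is satisfied by a named node.*
2. *If $y$ is named in $t$ and $x$ is any node above $y$, then $y$ is named in $t|x$. If $x$ is named in $t$ and $y$ is named in $t|x$, then $y$ is named in $t$.*
3. *Names give a bijection between the named nodes of any two limit trees of the same type. It preserves the MSO-definable relations and the types of subtrees.*
4. *If $x$ is named in $t$ and is not the root, then $tp(t|x)\ne tp(t)$.*

*Proof.* (1) Substitute names for the parameters. Select the first solution in preorder, or the root if there is no solution.

(2) By (K3), the name of $y$ corresponds to a deterministic automaton that reads terms with a marked node. Let $Z_k$ be the set of states that lead to acceptance when placed at $x_k$, with no mark elsewhere. Almost all $Z_k$ equal one set $Z$. Then $y$ is the unique node of $t|x$ whose marking makes the automaton evaluate $t|x$ to a state in $Z$. This is an MSO property, so (1) applies. The second statement follows by relativizing a name to a subtree.

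(3) Any MSO statement about named nodes, or about their subtrees, can be written as a sentence.

(4) Let $\pi$ be a name of $x$. For a term $t'$, put $d(t')=0$ if $\pi$ selects its root, and $d(t')=1+d(t'|\pi(t'))$ otherwise. Consider the set $X$ of nodes $y$ with $d(t'|y)$ even. It is the unique set with the following property: $y\in X$ iff the node selected by $\pi$ in $t'|y$ either is $y$ or lies outside $X$. So the parity of $d$ is MSO-definable. It differs between $t_k$ and $t_k|x_k$ for almost all $k$. $\square$

By (1), the root is named, and so are children and lowest common ancestors of named nodes. By (3), we may speak of the named nodes of a type.

A *pointer* is a pair $(\tau,x)$, where $x$ is a named node of $\tau$ other than the root. Its *source* is $\tau$, and its *target* is the type of the subtree at $x$. By (2), pointers can be concatenated. By (4), they therefore **form no cycles**.

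## 8 Three kinds of nodes

We have just seen that a nontrivial cycle in a pattern must use a node without a name. We now show that such a node always comes with room for a hub.

A *ladder* with label $e$ is a sequence of named nodes $w_1,\dots,w_n$, each strictly above the next, such that $e$ is idempotent and $lab(w_i,w_j)=e$ for all $i<j$.

**Lemma 13.** *Let $p$ be a node of a limit tree, let $s=lab(root,p)$, and let $n\ge2$. One of the following holds.*

**(A)** *The node $p$ is named.*

**(B)** *There is a ladder $w_1,\dots,w_n$ with label $e$, strictly below $p$, such that $lab(root,w_i)=s$ and $lab(p,w_i)=e$ for all $i$.*

**(C)** *There are a ladder $w_1,\dots,w_n$ with label $e$ and a factorization $s=gh$ such that $lab(root,w_i)=g$ for all $i$. Moreover, some term has two incomparable nodes whose labels from the root are $e$ and $h$.*

Note that $se=s$ in case (B), and $ge=g$ in case (C).

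*Proof.* Assume that $p$ is not named.

*Case 1: some named node $z_0$ is below $p$.* We climb from $z_0$ towards $p$. Suppose that named nodes $z_0,\dots,z_i$, strictly below $p$, have been chosen. Consider the nodes $y$ strictly above $z_i$ such that
$$lab(root,y)=s\quad\text{and}\quad lab(y,z_j)=lab(p,z_j)\ \text{ for all }j\le i.$$
The right-hand sides are fixed labels, so this is an MSO condition with named parameters. Its solutions form a chain containing $p$. Let $z_{i+1}$ be the lowest solution. It is named, so it is strictly below $p$.

Choose infinitely many indices $i\ge1$ with the same value $e=lab(p,z_i)$. For two of them, $i<j$, we have $lab(z_j,z_i)=e$, and hence
$$e=lab(p,z_j)\,lab(z_j,z_i)=ee.$$
Any $n$ of these nodes, listed from the top, give (B).

From now on, assume that no named node is below $p$.

*Case 2: $x=p\wedge z$ is not named, for some named $z$.* Then $p$ and $z$ are incomparable. Apply the construction of Case 1 to $x$, starting from $z$. It gives a ladder strictly below $x$, on the branch to $z$, and thus incomparable with $p$. Put $g=lab(root,x)$ and $h=lab(x,p)$. In the subtree at $x$, the nodes $w_1$ and $p$ have labels $e$ and $h$. This holds in almost all of the underlying terms, so we have (C).

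*Case 3: $p\wedge z$ is named for every named $z$.* This time we descend towards $p$. Let $y_0$ be the root. Given a named $y_i$ strictly above $p$, consider the nodes $z$ below $y_i$ with $lab(root,z)=s$. One of them is $p$. By Lemma 12(1), there is a named one, $z_i$, which has no other such node below it.

The node $z_i$ is not strictly above $p$, by its choice. It is not below $p$, by our assumption. So the two are incomparable. The node $x_i=p\wedge z_i$ is named and lies below $y_i$. Let $y_{i+1}$ be its child in the direction of $p$. This child is named, so it is still strictly above $p$.

By Ramsey's theorem, there are labels $g,e$ and an infinite set of indices on which $lab(root,x_i)=g$ and $lab(x_i,x_j)=e$ for $i<j$. Then $e$ is idempotent, and we have a ladder. For two such indices $i<j$, the nodes $x_j$ and $z_i$ lie under different children of $x_i$. Their labels from $x_i$ are $e$ and some $h$, with $gh=lab(root,z_i)=s$. This is (C). $\square$

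## 9 Proof of the Certificate Theorem

Take an inevitable pattern with $m$ constraints, and the witnesses given by Lemma 11. Apply Lemma 13 to each witness, with $n=12m(m+2)$.

**Collecting pointers.** A constraint $u\xrightarrow sv$ with witness $(t,p)$ contributes the following pointers. A would-be pointer to a root is omitted.

- In case (A), it contributes $(\tau_u,p)$.
- In cases (B) and (C), it contributes $(\tau_u,w_1)$ and the *ladder pointer* $(tp(t|w_1),w_n)$.
- In case (B), it also contributes $(\tau_v,w_1)$. This makes sense because $w_1$ is named in $t|p$, by Lemma 12(2).

These are at most $3m$ *original* pointers. Let $V$ consist of their sources and targets and all the types $\tau_u$. Then $|V|\le4m$.

**Untangling them.** Suppose there are pointers $(\tau,x)$ and $(\tau,y)$ with $x$ strictly above $y$. Let $\tau'$ be the target of the first, and replace the second by $(\tau',y)$.

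Repeat this as long as possible. Each replacement moves a source along a pointer within the finite set $V$. Pointers form no cycles, so the process stops. We are left with at most $3m$ *final* pointers. Those with a common source lead to pairwise incomparable nodes, and each original pointer is a concatenation of final ones.

**The graph.** The *skeleton* of a type $\tau\in V$ consists of these named nodes:

- the root;
- the nodes of the final pointers from $\tau$, called *exits*;
- the lowest common ancestors of pairs of distinct exits, called *forks*;
- those children of forks that lie above an exit.

Join each non-root skeleton node by a *link* from the nearest skeleton node strictly above it. The link carries the label of the word between its ends. Links from a fork lead to its children. Every other node has at most one outgoing link.

Identify each exit with the root of the skeleton of its target. The resulting graph $G$ is acyclic, because pointers form no cycles. We write $\tau$ also for the vertex of $G$ at the root of its skeleton. A skeleton with $k\ge1$ exits has at most $4k$ nodes. So $G$ has at most $12m$ links, $16m$ vertices and $3m$ forks.

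Each original pointer is traced by a path in $G$. The links of this path cut the branch of the pointer into consecutive pieces. By Lemma 12(2) and (3), the named nodes of each piece correspond to the named nodes between the ends of its link, with the same labels between them.

**Finding room for the hubs.** A ladder pointer is cut into at most $12m$ pieces. So some link contains at least $m+2$ nodes of its ladder. This link does not start at a fork, since such a link contains only two nodes. It contains at least $m$ consecutive *intervals* between neighbouring ladder nodes, each with the label $e$ of the ladder.

Choose one interval for each ladder, so that the intervals chosen on a common link overlap at most in their ends. This can be done greedily. Among the topmost remaining intervals of the ladders not yet served on that link, choose one whose lower end is highest. Then discard the topmost remaining interval of each other ladder. All their remaining intervals lie below the chosen one. There are at most $m$ ladders, so none runs out of intervals.

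Subdivide $G$ at the ends of the chosen intervals. Each chosen interval becomes a link, and there are now at most $18m$ vertices.

**The construction.** Go through the vertices of $G$ from the bottom up, and write one line for each.

- A vertex without outgoing links is arbitrary.
- A fork applies its operation to its children. The missing arguments are new arbitrary variables.
- The upper end of a chosen interval is declared an $e$-hub above the lower end, where $e$ is the label of the interval.
- Any other vertex is placed above the end of its unique link, with the label of that link.

Every link is now a fact of the construction. Hence every path of $G$ gives a derivable fact with the label of that path.

Map each pattern variable $u$ to the vertex $\tau_u$, and consider a constraint $u\xrightarrow sv$.

*In case (A)*, the pointer $(\tau_u,p)$ gives $\tau_u\xrightarrow s\tau_v$. If $p$ is the root, then $\tau_u=\tau_v$ and $s$ is the label of the empty word.

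*In case (B)*, let $w$ be the hub chosen for the ladder. It corresponds to some $w_i$. Follow the pointer from $\tau_u$, or the one from $\tau_v$, to the vertex $tp(t|w_1)$. Then follow the ladder pointer as far as $w$. This derives
$$\tau_u\xrightarrow sw\qquad\text{and}\qquad\tau_v\xrightarrow ew.$$
The hub rule gives $w\xrightarrow e\tau_v$. Since $se=s$, we obtain $\tau_u\xrightarrow s\tau_v$.

*In case (C)*, we derive $\tau_u\xrightarrow gw$ in the same way. Split the term from (C) at the lowest common ancestor of its two nodes. This gives an operation $f$, two distinct argument places whose letters have labels $s_1,s_2$, and factorizations
$$e=s_0s_1e',\qquad h=s_0s_2h'.$$
Append the following lines at the end of the construction. Place one variable above $w$ with label $e'$, and another above $\tau_v$ with label $h'$. Apply $f$ to them, with arbitrary remaining arguments. Place a variable $y$ above the result with label $s_0$.

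Then $y\xrightarrow ew$ and $y\xrightarrow h\tau_v$ are derivable. The hub rule gives $w\xrightarrow ey$. So $\tau_u\xrightarrow{geh}\tau_v$ is derivable, and $geh=gh=s$.

We have built a certificate. Its number of lines is at most
$$18m+3mr+m(r+2)\le24mr.$$

Finally, suppose that the pattern is solvable in $\mathbb F$. Then constant sequences can serve as the witnesses in Lemma 11. Every node of such a sequence is named by its address. So case (A) applies throughout, and the certificate declares no hubs. This completes the proofs of the Certificate Theorem and of Theorem 1. $\square$

**Remark.** Suppose that $Q$ is a UCQ. Then every constraint from Section 6 either is witnessed by the root, or follows one position down to its birth. In a given term, that birth node is unique, and so it is named. Again only case (A) is needed, and every inevitable pattern is solvable in $\mathbb F$. Hence Joinless Logic with filters is FC. This recovers the main technical theorem of [GM13], and explains why conjunctive queries cannot distinguish the finite models from the chase.
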